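# THE OPTIMAL EVALUATION COMPLEXITY OF SYMMETRIC NONLINEAR LEAST SQUARES WITH NOISY RESIDUALS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many noisy evaluations of $F:R^n\to R^n$ are needed to find an $\varepsilon$-stationary point of $\frac12\|F\|^2$ in expectation. The Jacobian is symmetric and bounded, the $p$th derivative of $F$ is Lipschitz continuous, and the system may be inconsistent. For unbiased noise of total variance $\sigma^2>0$ and sufficiently small $\varepsilon$, a derivative-free method needs $O(\sigma^2\varepsilon^{-3-3/p})$ evaluations in every dimension. We prove that no randomized method does better, even for additive Gaussian noise, once $n\ge C\ln^2((2+\sigma)/\varepsilon)$. In the same range and for Gaussian noise, giving up symmetry multiplies the optimal cost by a factor of order $n$. For a Lipschitz Jacobian and such dimensions, the optimal exponents of $1/\varepsilon$ are 2 for exact evaluations, 4 for shared mean-square Lipschitz samples, and 6 for independent noise.

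**Key words:** *symmetric nonlinear least squares, nonzero residual, derivative-free method, noisy evaluations, lower complexity bound*

**Mathematics Subject Classification:** *65K05, 90C30, 90C56, 90C60*

## 1 Introduction

This paper determines the cost of finding a stationary point of

$$\min f(x)=\tfrac12\|F(x)\|^2,\quad x\in R^n,\tag{1.1}$$

from noisy values of a mapping $F:R^n\to R^n$ whose Jacobian $J(x)$ is symmetric. The Jacobian may be singular, and $F$ need not have a zero.

Derivative-free methods for such systems rest on the approximation

$$\nabla f(x)=J(x)^TF(x)\approx\frac{F(x+hF(x))-F(x)}{h},\tag{1.2}$$

which takes two evaluations in any dimension. Li and Fukushima [8] used it for symmetric equations. Zhou [15] treated the nonzero residual problem (1.1), obtained a globally and superlinearly convergent BFGS method, and asked for an extension to nonsymmetric problems. His method drives $h$ to zero and therefore relies on exact values. It is natural to ask how much of the advantage of (1.2) survives noise, and whether some other use of symmetry would do better.

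Several neighbouring problems have been studied. For symmetric systems with uniformly nonsingular Jacobian, Su, Zhang and Zhao [12] give a dimension-free bound with exact values. Optimal bounds for Gauss-Newton methods with exact or sampled Jacobians appear in [14, 16], and lower bounds for scalar function values in [9, 13]. For minimizing a function with Lipschitz gradient from gradient information, the optimal exponents for exact values, shared samples and independent noise are 2, 3 and 4 [1, 2]. These lower bounds do not apply to (1.1), because their instances are not symmetric systems.

The closest work we know concerns bilevel optimization, where differences of noisy gradients also replace second derivatives. Kwon, Kwon and Lyu [7] obtain the exponents 4 and 6 there, and higher-order differences are used in [3]. The lower bounds in [7] use an oracle that is unbiased only near the lower-level solution. Here the noise is unbiased everywhere, so a method may try to overcome it with long difference steps.

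We normalize the initial residual and the Lipschitz constant of the $p$th derivative of $F$ to one, and let $M\ge1$ bound the Jacobian. For small $\varepsilon$ and $n\ge C\ln^2((2+\sigma)/\varepsilon)$, we prove that the following orders are optimal among randomized methods.

| Problem and evaluations | Number of evaluations |
|---|---|
| Symmetric, independent noise | $\sigma^2\varepsilon^{-3-3/p}$ |
| Not necessarily symmetric, independent Gaussian noise | $n\sigma^2\varepsilon^{-3-3/p}$ |
| Symmetric, shared mean-square Lipschitz samples | $\varepsilon^{-3-1/p}$ |
| Symmetric, exact values, $p=1$ | $\varepsilon^{-2}$ |

The first two lines assume $M\varepsilon^{1/p}\le\min\{1,\sigma\}$, and their constants depend only on $p$. In the last two lines $M$ is fixed. The cases $p=1$ and $p=2$ are global versions of the two smoothness assumptions in [15].

The upper bounds adapt known devices. The main contribution is the lower bound, which rests on a family of symmetric systems that hide their descent directions from differences of every length.

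Section 2 gives the method and its analysis. Section 3 constructs the hard systems, and Section 4 proves the lower bound. Section 5 treats nonsymmetric problems and shared samples, and Section 6 concludes.

## 2 Algorithm and Upper Bound

Throughout, $p\ge1$ is an integer. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. We write $\nabla^k$ for the $k$th derivative and use Euclidean and induced operator norms.

**Assumption 2.1.** (i) $F\in C^p(R^n,R^n)$, $\nabla^pF$ is 1-Lipschitz, $\|F(0)\|\le1$, and $\|J(x)\|\le M$ for all $x$, where $M\ge1$.

(ii) $J(x)=J(x)^T$ for all $x$.

An evaluation at $x$ returns $\tilde F(x)=F(x)+\zeta$, where, conditionally on the past, $E\zeta=0$ and $E\|\zeta\|^2\le\sigma^2$. We call the noise *Gaussian* if the vectors $\zeta$ are independent with law $N(0,\sigma^2I/n)$.

A method chooses at most $N$ points adaptively and measurably, possibly at random, and then outputs $\hat x$. It has *accuracy* $\varepsilon$ on a class if $E\|\nabla f(\hat x)\|\le\varepsilon$ for every member of the class.

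For now let $\sigma\le1$ and $0<\varepsilon\le M^{-p}$. Put $h=\varepsilon^{1/p}$, so that $Mh\le1$. Let $c_j=-c_{-j}$, $|j|\le p$, be the central difference weights, for which $\sum_jc_j\pi(j)=\pi'(0)$ for all polynomials $\pi$ of degree at most $2p$. To estimate $\nabla f(z)$, draw $q=\tilde F(z)$ and use fresh evaluations to form

$$g(z)=\frac{\|q\|}{h}\sum_jc_j\tilde F\Big(z+jh\frac{q}{\|q\|}\Big),\tag{2.1}$$

with $g(z)=0$ if $q=0$.

For $\beta\in(0,1]$, define $\theta_0,\dots,\theta_{2p-1}$ by

$$\sum_{i=0}^{2p-1}\theta_i\pi(i)=\frac{\pi(0)-(1-\beta)\pi(-\beta)}{\beta}\quad\text{whenever }\deg\pi\le2p-1.\tag{2.2}$$

The right-hand side equals $\pi(-\beta)+(\pi(0)-\pi(-\beta))/\beta$. Applying it to the Lagrange basis shows that $|\theta_i|\le C$ uniformly in $\beta$.

**Algorithm 2.2.**

Step 0. Given $V\ge\varepsilon^2$, set
$$\beta=\min\Big\{\frac{\varepsilon^2}{V},\frac{\varepsilon}{hM^2}\Big\},\qquad\eta=\beta h,\qquad K=\Big\lceil\frac1{\eta\varepsilon}\Big\rceil.$$
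Let $x_{-1}=x_0=0$, $m_{-1}=0$ and $k:=0$.

Step 1. With $z_{k,i}=x_k+i(x_k-x_{k-1})/\beta$, compute
$$m_k=(1-\beta)m_{k-1}+\beta\sum_{i=0}^{2p-1}\theta_ig(z_{k,i}).$$

Step 2. Set $x_{k+1}=x_k-\eta m_k/\|m_k\|$, or $x_{k+1}=x_k$ if $m_k=0$.

Step 3. Let $k:=k+1$. If $k<K$, go to Step 1. Otherwise output $\hat x$ chosen uniformly from $x_0,\dots,x_{K-1}$.

**Remark 2.3.** Formula (2.1) combines (1.2) with the higher-order differencing that is classical for noisy data [10]. Normalized momentum with extrapolation is due to Cutkosky and Mehta [4], and He [6] uses several extrapolation points. We take degree $2p-1$ in (2.2) to match the product $J^TF$. This keeps $M$ out of the leading term.

Write $w(z)=(1+\|F(z)\|^2)^{1/2}$.

**Lemma 2.4.** *Let Assumption 2.1 hold and put $V=\sigma^2/h^2+\varepsilon^2$. Conditionally on the past, the estimator (2.1) satisfies*

$$\|Eg(z)-\nabla f(z)\|\le C\varepsilon w(z),\qquad E\|g(z)-\nabla f(z)\|^2\le CVw(z)^2.\tag{2.3}$$

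*Proof.* Taylor's formula gives $g(z)=J(z)q+e'+e''$, where $\|e'\|\le Ch^p\|q\|$. Given $q$, the noise term $e''$ has mean zero and second moment at most $C\sigma^2\|q\|^2/h^2$. By symmetry, $E[J(z)q]=\nabla f(z)$. The variance of $J(z)q$ is at most $M^2\sigma^2\le\sigma^2/h^2$. Since $E\|q\|^2\le w(z)^2$, both estimates follow. □

**Lemma 2.5.** *Let Assumption 2.1(i) hold, and let $g$ be any estimator satisfying (2.3) with $V\ge\varepsilon^2$. Then Algorithm 2.2 satisfies*

$$E\|\nabla f(\hat x)\|\le C\varepsilon,\qquad K\le2\max\{V\varepsilon^{-3-1/p},\,M^2\varepsilon^{-2}\}.$$

*Proof.* The bound on $K$ follows from Step 0. Put $w_k=w(x_k)$ and $\Phi=\max_{k\le K}Ew_k^2$. This number is finite because the steps are bounded.

The line $z(\tau)=x_k+\tau(x_k-x_{k-1})/\beta$ has speed at most $h$, and $z(-\beta)=x_{k-1}$. Let $A(\tau)$ and $b(\tau)$ be the Taylor polynomials at zero of $J(z(\tau))$ and $F(z(\tau))$, of degrees $p-1$ and $p$. For $|\tau|\le2p$,
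$$\|J-A\|\le\varepsilon|\tau|^p,\quad\|F-b\|\le\varepsilon h|\tau|^{p+1},\quad\|F\|\le Cw_k,\quad\|A\|\le CM.$$
Since $J^TF-A^Tb=(J-A)^TF+A^T(F-b)$ and $Mh\le1$, we get

$$\|\nabla f(z(\tau))-A(\tau)^Tb(\tau)\|\le C\varepsilon w_k|\tau|.\tag{2.4}$$

The error $e_k=m_k-\nabla f(x_k)$ obeys $e_k=(1-\beta)e_{k-1}+\beta\Xi_k$, where
$$\Xi_k=\sum_i\theta_ig(z_{k,i})-\frac{\nabla f(x_k)-(1-\beta)\nabla f(x_{k-1})}{\beta}.$$
The polynomial $A^Tb$ has degree at most $2p-1$. By (2.2)–(2.4), the conditional mean of $\Xi_k$ has norm at most $C\varepsilon w_k$, and its conditional variance is at most $CVw_k^2$. Also $\|e_{-1}\|\le M\le1/h$. Orthogonality of martingale differences gives

$$E\|e_k\|\le\frac{(1-\beta)^{k+1}}h+C\varepsilon\sqrt\Phi+C\sqrt{\beta V\Phi}\le\frac{(1-\beta)^{k+1}}h+C\varepsilon\sqrt\Phi.\tag{2.5}$$

Next, $J$ is $CM$-Lipschitz. For $p=1$ this is assumed. For $p\ge2$, along any line of unit speed, the Taylor polynomial of $J$ of degree $p-1$ is bounded by $M+1$ on $[-1,1]$. Its derivative at zero is therefore at most $CM$.

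It follows that $\|\nabla f(z)-\nabla f(x_k)\|\le CM^2w_k\|z-x_k\|$. Since $\eta M^2\le\varepsilon$, Step 2 yields
$$f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|+2\eta\|e_k\|+C\eta\varepsilon w_k.$$
Sum this inequality and use (2.5), $\eta=\beta h$ and $K\eta\varepsilon\le2$. For every $k\le K$ we obtain
$$Ef(x_k)+\eta\sum_{l<k}E\|\nabla f(x_l)\|\le C\sqrt\Phi.$$
Thus $\Phi\le1+C\sqrt\Phi$, so $\Phi\le C$. The case $k=K$ gives $E\|\nabla f(\hat x)\|\le C/(\eta K)\le C\varepsilon$. □

**Theorem 2.6.** *Let $n\ge1$, $\sigma\ge0$ and $0<\varepsilon\le M^{-p}$. Under Assumption 2.1, accuracy $\varepsilon$ can be attained with at most*
$$C\big(\sigma^2\varepsilon^{-3-3/p}+M^2\varepsilon^{-2}\big)$$
*evaluations.*

*Proof.* For $\sigma\le1$, apply Lemmas 2.4 and 2.5 with $\varepsilon/C$ in place of $\varepsilon$. Each iteration uses at most $C$ evaluations.

For $\sigma>1$, replace each evaluation by an average of $\lceil\sigma^2\rceil$ evaluations and use the case $\sigma=1$. The resulting cost is at most $C\sigma^2\varepsilon^{-3-3/p}$, because $M^2\le\varepsilon^{-2/p}$. □

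## 3 A Family of Hard Symmetric Systems

Write $x=(y,t)\in R^{n-1}\times R$. We shall take $F=\nabla\varphi$ and place a hard minimization problem in the component $\partial_t\varphi(y,0)$.

Symmetry restricts this component at all scales. If $\nabla^2\varphi$ is 1-Lipschitz, then for every $h>0$ the component lies within $h^2/6$ of
$$\frac{\varphi(y,h)-\varphi(y,-h)}{2h},$$
a function with $(1/h)$-Lipschitz Hessian. We therefore replace the single-scale chain of hidden directions in [1, 2] by a binary tree whose length scale grows with the height. The fine-scale parts enter with weights that sum to at most one. Recursive arrangements of gates also appear in lower bounds in fixed dimension [17].

For small $\gamma>0$, put
$$r=\gamma^{1/p},\qquad s=\gamma r=r^{p+1},\qquad D=\lfloor\log_2(1/s)\rfloor,$$
and define
$$R_j=(3/2)^jr,\qquad\kappa_j=8\gamma R_j,\qquad\delta_0=2\kappa_0,\qquad\delta_j=2(\delta_{j-1}+\kappa_{j-1})+2\kappa_j.$$
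Since $\sum_j2^{-j}\kappa_j\le Cs$, we have $\delta_j\le C2^js$.

Take a complete binary tree with leaves at height $0$ and root $o$ at height $D$. The left and right children of $v$ are $v0$ and $v1$. We order the nodes recursively by listing the left subtree, then the right subtree, then the node itself. This order is denoted by $\prec$.

Assume $n\ge16D^2$, and split $y$ into $2D+1$ blocks. One block belongs to the root. At each height $j<D$, all left children share one block and all right children share another. The two blocks of height zero have dimension $d=\lfloor n/4\rfloor$. Every block has dimension at least $d'=\lfloor n/(8D)\rfloor$.

Each node $v$ carries a unit vector $a_v$ in its block. If this block is $b$ and its height is $j$, define
$$\rho_b=(R_j^2+\|y_b\|^2+t^2)^{1/2},\qquad u_v=a_v^Ty_b/\rho_b\in(-1,1).$$
Fix smooth nondecreasing functions $\alpha,\psi:R\to[0,1]$ such that

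- $\alpha=0$ on $(-\infty,1/4]$ and $\alpha=1$ on $[3/4,\infty)$;
- $\psi=0$ on $(-\infty,1/8]$ and $\psi'\ge1$ on $[1/4,3/4]$.

Write $\alpha_v=\alpha(u_v)$ and $\psi_v=\psi(u_v)$. For a node of height $j$, set

$$Q_v=\begin{cases}\kappa_0(1+u_v),&j=0,\\ P_{v0}+\alpha_{v0}\big(P_{v1}+\alpha_{v1}\kappa_j(1+u_v)\big),&j\ge1,\end{cases}\tag{3.1}$$

$$P_v=\kappa_j\psi_v+\alpha_v\delta_j+(1-\alpha_v)Q_v.\tag{3.2}$$

Induction gives $0\le Q_v\le\delta_j$ and $0\le P_v\le\delta_j+\kappa_j$. Informally, $\alpha_v=1$ records that the subtree of $v$ has been completed. Its descendants are then switched off, so their blocks can be reused.

Finally, let

$$G=\gamma\sum_b\rho_b-P_o,\qquad F=\frac1{C_1}\nabla\Big(tG+\Lambda\int_0^t\sqrt{1+\tau^2}\,d\tau\Big),\tag{3.3}$$

where $\Lambda$ and $C_1$ will depend only on $p$.

To estimate derivatives of $tG$, we use the pointwise notation
$$[U]_k=\|\nabla^kU\|+|t|\,\|\nabla^{k+1}U\|.$$
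In particular, $\|\nabla^{k+1}(tU)\|\le(k+1)[U]_k$.

**Lemma 3.1.** *Everywhere on $R^n$, we have $[P_o]_0\le C$ and $[G]_k\le C$ for $1\le k\le p+1$.*

*Proof.* As functions of $(R_j,y_b,t)$, $\rho_b$ and $u_v$ are homogeneous of degrees one and zero. Hence, for $k\le p+2$,
$$\|\nabla^k\rho_b\|\le C\rho_b^{1-k},\qquad\|\nabla^ku_v\|\le C\rho_b^{-k}.$$
The constants are independent of the dimension, since a directional derivative involves only the point, the direction and $a_v$. As $\rho_b\ge\max\{R_j,|t|\}$, it follows that

$$[u_v]_k,\ [\alpha_v]_k,\ [\psi_v]_k\le CR_j^{-k}\quad(k\ge0),\qquad[\rho_b]_k\le CR_j^{1-k}\quad(k\ge1).\tag{3.4}$$

Leibniz's rule gives

$$[\lambda U]_0\le|\lambda|[U]_0+[\lambda]_0|U|,\qquad[\lambda U]_k\le|\lambda|[U]_k+C\sum_{i=1}^k[\lambda]_i[U]_{k-i}\quad(k\ge1).\tag{3.5}$$

In the second estimate, the factor $|t|$ is assigned to $U$ unless all $k+1$ derivatives fall on $\lambda$.

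For a node of height $j\ge1$, substituting (3.2) into (3.1) gives

$$Q_v=\lambda_0Q_{v0}+\lambda_1Q_{v1}+S_v,\qquad\lambda_0=1-\alpha_{v0},\quad\lambda_1=\alpha_{v0}(1-\alpha_{v1}),\tag{3.6}$$

where
$$S_v=\kappa_{j-1}\psi_{v0}+\delta_{j-1}\alpha_{v0}+\alpha_{v0}\big(\kappa_{j-1}\psi_{v1}+\delta_{j-1}\alpha_{v1}+\alpha_{v1}\kappa_j(1+u_v)\big).$$
The weights are nonnegative and $\lambda_0+\lambda_1\le1$. By (3.4), $[\lambda_i]_k\le CR_j^{-k}$ and $[S_v]_k\le C2^jsR_j^{-k}$.

Let $A_{j,k}$ be the largest value of $[Q_v]_k$ at height $j$, at the point under consideration. Then $A_{0,k}\le Csr^{-k}$. By (3.5) and (3.6), $A_{j,0}\le A_{j-1,0}+C2^js$, and for $k\ge1$,

$$A_{j,k}\le A_{j-1,k}+C\sum_{i=1}^kR_j^{-i}A_{j-1,k-i}+C2^jsR_j^{-k}.\tag{3.7}$$

Thus $A_{j,0}\le C2^js$ and $A_{j,1}\le C(4/3)^js/r$. For $k\ge2$, induction on $k$ shows that the increment in (3.7) is at most $C(8/9)^jsr^{-k}$. Hence $A_{j,k}\le Csr^{-k}\le C$ for $2\le k\le p+1$.

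Since $1/2<2^Ds\le1$, $s\le r^2$ and $4/3<\sqrt2<3/2$, we also have
$$A_{D,0}\le C,\qquad A_{D,1}\le C\sqrt s/r\le C,\qquad R_D\ge1/\sqrt2.$$
Now (3.2) and (3.5) give $[P_o]_k\le C$ for $0\le k\le p+1$. Finally, $\gamma\sum_b[\rho_b]_k$ is at most $C\gamma D\le C$ for $k=1$, and at most $C\gamma r^{1-k}\le C$ for $2\le k\le p+1$. □

The next lemma excludes approximate stationary points until the root has been completed.

**Lemma 3.2.** *If $\|\nabla_yG(y,0)\|\le\gamma/4$, then $u_o(y,0)>3/4$.*

*Proof.* Fix such a point and keep $t=0$. Given a node $v$, let its block and all blocks of smaller height vary, and freeze the others. Call $v$ *active* if, as a function of the varying blocks,
$$P_o=P_v+\alpha_vZ+\text{constant},$$
where $Z\ge0$ does not involve the block of $v$. The root is active.

We show that every active node with $u_v\le3/4$ has an active child with the same property. As the tree is finite, this proves the lemma.

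Let $v$ be such a node, with height $j$ and block $b$. The function $P_o$ depends on $y_b$ only through $u_v$, with derivative

$$\mu=\kappa_j\psi'(u_v)+\alpha'(u_v)(\delta_j-Q_v+Z)+(1-\alpha_v)\alpha_{v0}\alpha_{v1}\kappa_j.\tag{3.8}$$

For a leaf, $\alpha_{v0}\alpha_{v1}$ is read as one. All three terms are nonnegative.

Put $u=u_v$, $\xi=y_b/\rho_b$ and $\nu=\mu\sqrt{1-\|\xi\|^2}/(\gamma R_j)$. Then

$$\gamma^{-1}\nabla_{y_b}G=\xi-\nu(a_v-u\xi),\tag{3.9}$$

and this vector has norm at most $1/4$.

If $u\le0$, its inner product with $\xi$ is $\|\xi\|^2-\nu u(1-\|\xi\|^2)\ge\|\xi\|^2$, so $\|\xi\|\le1/4$. If $0<u\le3/4$, its component orthogonal to $a_v$ is $(1+\nu u)(\xi-ua_v)$, so $\|\xi\|^2\le10/16$. In both cases $|u|\le3/4$ and $\sqrt{1-\|\xi\|^2}\ge1/2$.

If $\mu\ge\kappa_j$, then $\nu\ge4$. The component of (3.9) along $a_v$ would be $u-\nu(1-u^2)\le-1$, which is impossible. Hence $\mu<\kappa_j$. By (3.8), this forces $u_v<1/4$, then $\alpha_v=0$, and then $\alpha_{v0}\alpha_{v1}<1$. In particular, $v$ is not a leaf.

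Freeze $y_b$ as well, so that $P_o=Q_v+\text{constant}$. If $u_{v0}\le3/4$, then (3.1) shows that $v0$ is the required child. Otherwise $\alpha_{v0}=1$, and $P_{v0}$ is constant once the block of $v0$ is frozen. Then $v1$ is active, and $\alpha_{v1}<1$ gives $u_{v1}<3/4$. □

**Lemma 3.3.** *The constants $\Lambda$ and $C_1$ can be chosen so that the mapping (3.3) satisfies Assumption 2.1 with $M=1$, and*

$$\|\nabla f(x)\|\le c\gamma\quad\Longrightarrow\quad u_o(x)>1/2.\tag{3.10}$$

*Proof.* First take $C_1=1$ and write $H=tG$. By Lemma 3.1, the derivatives of $H$ of orders $2,\dots,p+2$ are bounded by $C$. Since $H$ is odd in $t$,
$$|\partial_t^2H|\le\frac{C|t|}{\sqrt{1+t^2}},\qquad\|\nabla_yH\|\le C|t|,\qquad\|\nabla_y\partial_tH-\nabla_yG(y,0)\|\le C|t|.$$
These constants do not depend on $\Lambda$.

We have $\partial_t(t\rho_b)\ge\rho_b$ and $|\partial_t(tP_o)|\le[P_o]_0\le C$. For large $\Lambda$, the last component of $F$ therefore satisfies

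$$F_n\ge\sqrt{1+t^2}+\gamma\sum_b\rho_b.\tag{3.11}$$

Moreover,
$$\partial_tf=F_n\Big(\partial_t^2H+\frac{\Lambda t}{\sqrt{1+t^2}}\Big)+(\nabla_yH)^T\nabla_y\partial_tH,\qquad\nabla_yf=F_n\nabla_y\partial_tH+\nabla_y^2H\,\nabla_yH.$$
For a sufficiently large constant $\Lambda$, the first identity gives $|\partial_tf|\ge|t|$. The second then gives
$$\|\nabla_yG(y,0)\|\le\|\nabla_yf\|+C|t|\le C\|\nabla f\|.$$
If $\|\nabla f\|\le c\gamma$ with $c$ small, Lemma 3.2 applies and $|t|\le r\le R_D$. Hence $u_o(y,t)\ge u_o(y,0)/\sqrt2>1/2$.

Finally, $\|\nabla^kF\|\le C$ for $1\le k\le p+1$. Also $\|F(0)\|\le C$, because $\gamma\sum_jR_j\le C$. A suitable constant $C_1$ makes all these bounds at most one and changes only $c$ in (3.10). The Jacobian is symmetric because $F$ is a gradient. □

By (3.11), these systems are inconsistent and $f$ has bounded level sets. We next bound what one evaluation can reveal about a leaf. The estimate holds at every point, however distant.

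**Lemma 3.4.** *For each leaf $\ell$ there is a mapping*
$$F^\ell(x)=b_\ell(x)+B_\ell(x)a_\ell$$
*that agrees with $F$ wherever $u_v(x)<1/8$ for all $v\succeq\ell$. The functions $b_\ell$ and $B_\ell$ depend only on the vectors $a_v$ with $v\prec\ell$. The Frobenius norm of $B_\ell$ satisfies $\|B_\ell(x)\|_F^2\le Cds^2$ for all $x$.*

*Proof.* Define $F^\ell$ by replacing $\alpha_v$ and $\psi_v$ by zero for all $v\succeq\ell$ in (3.1)–(3.3). This changes nothing on the stated open set.

After the replacement, $P_v=Q_v$ at $\ell$ and at all its ancestors. If $\ell$ lies in the left subtree of an ancestor $v$, then $Q_v=Q_{v0}$. If it lies in the right subtree, then $Q_v=P_{v0}+\alpha_{v0}Q_{v1}$, and the whole left subtree precedes $\ell$. Consequently $P_o$ becomes
$$P^-+\kappa_0Wu_\ell,$$
where $P^-$ and $W$ involve only earlier nodes. Here $W$ is a product of at most $D$ factors $\alpha_v$, so $0\le W\le1$ and $|t|\|\nabla W\|\le CD$.

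The part of $F^\ell$ that depends on $a_\ell$ is
$$-\frac{\kappa_0}{C_1}\big(W\nabla(tu_\ell)+tu_\ell\nabla W\big).$$
Both terms in parentheses are linear in $a_\ell$. The first has operator norm at most $C$ by (3.4), and rank at most $d$. The second has norm at most $CD$ and rank at most one. Since $\kappa_0=8s$ and $D^2\le d$, the bound follows. □

## 4 Lower Bound

Choose the vectors $a_v$ independently, each uniformly from $\{\pm k^{-1/2}\}^k$, where $k$ is the dimension of its block. For fixed $\xi$ with $\|\xi\|\le1$, Hoeffding's inequality gives

$$\Pr(a_v^T\xi\ge1/8)\le e^{-k/128}.\tag{4.1}$$

The following lemma combines Fano's inequality with the coordinate-flipping argument familiar from derivative-free lower bounds, such as those in [11].

**Lemma 4.1.** *Let $\sigma>0$ and let $a$ be uniform on $\{\pm d^{-1/2}\}^d$. For $k=1,\dots,T$, let $Y_k=B_ka+\zeta_k$ with Gaussian noise, where $B_k$ is determined by the previous observations and $\|B_k\|_F^2\le S$. Let $\xi_1,\dots,\xi_T$ be functions of $Y=(Y_1,\dots,Y_T)$ with norms at most one. If $\ln T\le d/256$, then*
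$$\Pr\Big(\max_ka^T\xi_k\ge\frac18\Big)\le\frac{256}{d}\Big(\frac{nTS}{d\sigma^2}+\ln2\Big).$$

*Proof.* Let $\mathcal P_a$ be the law of $Y$ given $a$, and let $a^{(i)}$ be $a$ with its $i$th sign reversed. Independence of the coordinates and convexity of relative entropy bound the mutual information by
$$I(a;Y)\le\sum_iI(a_i;Y\mid a_{-i})\le\frac12\sum_iE\,\mathrm{KL}(\mathcal P_a\|\mathcal P_{a^{(i)}}).$$
By the chain rule for Gaussian observations, the last expression equals
$$\frac12\sum_{i,k}\frac{n\,E\|B_k(a-a^{(i)})\|^2}{2\sigma^2}=\frac{n}{d\sigma^2}\sum_kE\|B_k\|_F^2\le\frac{nTS}{d\sigma^2}.$$

Let $\omega$ be the probability in the statement. Under the product of the marginal laws of $a$ and $Y$, the same event has probability at most $Te^{-d/128}\le e^{-d/256}$, by (4.1). Data processing gives $I(a;Y)\ge\omega d/256-\ln2$. □

We can now prove the main result.

**Theorem 4.2.** *Let $M\ge1$, $\sigma\ge0$, $0<\varepsilon\le c$ and*

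$$n\ge C\ln^2\frac{2+\sigma}{\varepsilon}.\tag{4.2}$$

*Every randomized method with accuracy $\varepsilon$ under Assumption 2.1 and Gaussian noise needs at least*
$$c\big(\sigma^2\varepsilon^{-3-3/p}+\varepsilon^{-1-1/p}\big)$$
*evaluations.*

*Proof.* Take $\gamma=C\varepsilon$, so that by (3.10), $\|\nabla f(x)\|\le2\varepsilon$ implies $u_o(x)>1/2$. Let $S=Cds^2$ be the bound in Lemma 3.4. For a small constant $c_0$, put

$$T=\Big\lfloor\frac{c_0d^2\sigma^2}{nS}\Big\rfloor,\qquad N_0=2^{D-1}(T+1).\tag{4.3}$$

Then $N_0\ge c(s^{-1}+\sigma^2s^{-3})$, which is the claimed order.

We have $D\le C\ln(1/\varepsilon)$ and $\ln N_0\le C\ln((2+\sigma)/\varepsilon)+\ln n$. With a large constant in (4.2), it follows that $n\ge16D^2$ and

$$N_02^{D+1}e^{-d'/128}\le\frac1{20}.\tag{4.4}$$

If $T\ge1$, it also follows that Lemma 4.1 applies and that its bound is at most $1/10$.

Consider a method using fewer than $N_0$ evaluations, and regard its output as a final query. We run it against a simulated oracle. List the leaves as $\ell_1\prec\dots\prec\ell_{2^D}$. The first query starts phase 1. In phase $i$, queries are answered by $F^{\ell_i}$ plus Gaussian noise. A subsequent query with $u_{\ell_i}\ge1/8$ ends phase $i$ and is answered as the first query of phase $i+1$. If the last phase ends, the simulation stops.

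We bound the probabilities of two events.

(i) *A query made while phase $i$ is current has $u_v\ge1/8$ for some $v\succ\ell_i$.* This includes a query that ends the phase. For the very first query, we include all nodes $v$.

The event that phase $i$ is current, and the query itself, are determined by the method's random seed, the noise, and the vectors $a_v$ with $v\preceq\ell_i$. The later vectors are conditionally still uniform. By (4.1) and (4.4), event (i) has probability at most $1/20$.

(ii) *The last phase ends.* Call a phase short if it ends after at most $T$ answers. No phase is short when $T=0$.

For $T\ge1$, condition on the seed, the history up to the start of phase $i$, and all $a_v$ with $v\prec\ell_i$. Then $a_{\ell_i}$ is uniform, and the functions $b_{\ell_i}$ and $B_{\ell_i}$ are fixed. Imagine giving $T$ answers from $F^{\ell_i}$ without changing phase, repeating the last query if the method terminates. After subtracting $b_{\ell_i}$, these answers are observations of the form in Lemma 4.1.

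If the phase is short, one of the $T$ queries following these answers has $a_{\ell_i}^Ty_b/\rho_b\ge1/8$. Each phase is therefore short with probability at most $1/10$. To complete all $2^D$ phases with fewer than $N_0$ answers, more than half of them must be short. By Markov's inequality, event (ii) has probability at most $1/5$.

With probability at least $3/4$, neither event occurs. Every query answered in phase $i$ then has $u_v<1/8$ for all $v\succeq\ell_i$. By Lemma 3.4, the simulated run coincides with the true run having the same seed and noise. The root follows every leaf, so $u_o(\hat x)<1/8$ and $\|\nabla f(\hat x)\|>2\varepsilon$.

Thus $E\|\nabla f(\hat x)\|\ge3\varepsilon/2$ on average over the vectors $a_v$, and hence for some fixed choice of them. □

**Remark 4.3.** (i) Under the hypotheses of Theorem 4.2, the upper and lower bounds agree whenever $M\varepsilon^{1/p}\le\min\{1,\sigma\}$. For $p=1$, fixed $M$ and $\varepsilon\le1/M$, they give $\Theta(\varepsilon^{-2}+\sigma^2\varepsilon^{-6})$ with no lower restriction on $\sigma$.

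(ii) If $\nabla^pF$ is $L$-Lipschitz and $\|F(0)\|\le\Delta$, the mapping $F((\Delta/L)^{1/(p+1)}x)/\Delta$ is normalized. When the rescaled parameters satisfy the first set of conditions in (i), the optimal number of evaluations is
$$\Theta\big(\sigma^2L^{3/p}\Delta^{4+3/p}\varepsilon^{-3-3/p}\big).$$

## 5 Extensions to Nonsymmetric Problems and Shared Samples

We first quantify, for noisy data, the cost of the nonsymmetric extension asked for in [15].

**Theorem 5.1.** *Let $0<\varepsilon\le c$ and $M\varepsilon^{1/p}\le\min\{1,\sigma\}$, and assume (4.2). Under Assumption 2.1(i) alone and Gaussian noise, the optimal number of evaluations for accuracy $\varepsilon$ is $\Theta(n\sigma^2\varepsilon^{-3-3/p})$.*

*Proof.* For the upper bound, averaging reduces the problem to $\sigma\le1$ as before. Draw $q=\tilde F(z)$ and an independent uniform unit vector $\xi$, and use the spherical estimator (compare [5, 10])
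$$g(z)=\frac nh\Big(q^T\sum_jc_j\tilde F(z+jh\xi)\Big)\xi.$$

Fix $q$ and put $\chi(\xi)=h^{-1}q^T\sum_jc_jF(z+jh\xi)$. By the divergence theorem, $E[n\chi(\xi)\xi]$ is the average over the unit ball of
$$\nabla\chi(e)=\sum_jjc_jJ(z+jhe)^Tq.$$
Since $\sum_jjc_j\pi(j)=\pi(0)$ for $\deg\pi\le p-1$, this average is within $C\varepsilon\|q\|$ of $J(z)^Tq$.

The function $\chi$ is odd and $CM\|q\|$-Lipschitz. The Poincaré inequality on the unit sphere, $\mathrm{Var}\,\chi\le E\|\nabla\chi\|^2/(n-1)$, gives $E\chi^2\le CM^2\|q\|^2/n$. The Gaussian noise adds at most $Cn\sigma^2\|q\|^2/h^2$ to the second moment of $g(z)$. Thus (2.3) holds with $V=n(M^2+\sigma^2/h^2)$, and Lemma 2.5 gives the upper bound.

For the lower bound, take
$$F(y,t)=C_1^{-1}\big(\Lambda+G(y,0),0,\dots,0\big)^T,$$
with a constant $\Lambda\ge1+\sup P_o$. By Lemmas 3.1 and 3.2, a suitable $C_1$ gives Assumption 2.1(i) and (3.10), with every $u_v$ now evaluated at $(y,0)$.

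The truncation in Lemma 3.4 still applies. The matrix $B_\ell$ now has rank at most one and norm at most $Cs$. The proof of Theorem 4.2 therefore works with $S=Cs^2$, and (4.3) gives $N_0\ge cn\sigma^2s^{-3}$. □

In a simulation, one can often use the same random sample at several points. In the *shared sample model*, a call specifies at most $2p$ points. A fresh sample $\omega$ is then drawn, and $F(x)+\zeta(x,\omega)$ is returned at each of these points. We assume

$$E\zeta(x,\omega)=0,\qquad E\|\zeta(x,\omega)\|^2\le1,\qquad E\|\zeta(x,\omega)-\zeta(x',\omega)\|^2\le\|x-x'\|^2.\tag{5.1}$$

**Theorem 5.2.** *Let $0<\varepsilon\le\min\{c,M^{-p}\}$ and $n\ge C\ln^2(1/\varepsilon)$. Under Assumption 2.1 and (5.1), the optimal worst-case number of calls for accuracy $\varepsilon$ lies between $c\varepsilon^{-3-1/p}$ and $CM^2\varepsilon^{-3-1/p}$.*

*Proof.* In (2.1), use one call for $q$ and another for the whole sum. Since $\sum_jc_j=0$, the noise in the sum has second moment at most $Ch^2$. The proof of Lemma 2.4 then gives (2.3) with $V=M^2$, and Lemma 2.5 gives the upper bound.

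For the lower bound, use the random system of Theorem 4.2. Let $\omega$ equal one with probability $\vartheta$ and zero otherwise. Define the sampled mapping by multiplying each leaf function in (3.1) by $\omega/\vartheta$, leaving everything else unchanged.

By (3.6), this adds $(\omega/\vartheta-1)U$ to $P_o$, where
$$U=(1-\alpha_o)U_o,\qquad U_v=\lambda_0U_{v0}+\lambda_1U_{v1},\qquad U_\ell=\kappa_0(1+u_\ell).$$
We have $0\le U_v\le2\kappa_0$. At height $j$, (3.5) therefore gives
$$[U_v]_0\le C(j+1)s,\qquad[U_v]_1\le C\sum_{i\le j}\frac{(i+1)s}{R_i}\le C\gamma.$$
Since $Dr\le C$, both $[U]_0$ and $[U]_1$ are at most $C\gamma$. The noise $-C_1^{-1}(\omega/\vartheta-1)\nabla(tU)$ thus satisfies (5.1) with $\vartheta=C\gamma^2\le1$.

In phase $i$, answer with the sampled mapping truncated at $\ell_i$ as in Lemma 3.4. End the phase just after its first call with $\omega=1$. Answers with $\omega=0$ do not involve $a_{\ell_i}$. Conditionally on the samples, the points chosen in phase $i$ are therefore independent of all $a_v$ with $v\succeq\ell_i$.

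Suppose the method makes at most $2^D/(5\vartheta)$ calls. By Markov's inequality, all phases end with probability at most $1/5$. By (4.1) and the assumption on $n$, the probability is at most $1/20$ that a point chosen in some phase $i$, including the output, has $u_v\ge1/8$ for some $v\succeq\ell_i$.

Outside these events the simulated and true runs coincide, and $\|\nabla f(\hat x)\|>2\varepsilon$. Since $2^D/\vartheta\ge c\varepsilon^{-3-1/p}$, the lower bound follows. □

## 6 Conclusions

For small tolerances and dimensions satisfying (4.2), symmetric nonlinear least squares with noisy residuals has evaluation complexity $\Theta(\sigma^2\varepsilon^{-3-3/p})$. In this range, differencing along the residual is an optimal use of symmetry. Under Gaussian noise it saves a factor of order $n$, which no method can recover for general problems.

Our bounds leave open the case of smaller dimensions, and the case of very small noise when $p\ge2$ or $M$ is large. We have not studied the practical performance of Algorithm 2.2.
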